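\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cL}{\widehat{\mathcal{L}}}
\newcommand{\cP}{\mathcal{P}_{\gamma_*}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A short proof of the Southworth--Krzysik--Pazner condition-number
bound for fully implicit Runge--Kutta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fully implicit Runge--Kutta methods for nonlinear PDEs can be implemented by
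solving block $2\times2$ systems, each involving two linearized spatial
operators $\cL_1,\cL_2$ and an eigenvalue pair $\eta\pm\mathrm{i}\beta$ of the
inverse Runge--Kutta matrix. The main theorem of Southworth, Krzysik, and
Pazner bounds the condition number of their preconditioned Schur complement by
$2+\beta^2/\eta^2$. It assumes that $\eta>0$, that both operators have field of
values in the closed left half plane, and that
$\ip{\cL_1\bw}{\cL_2\bw}\geq0$ for all $\bw$. This paper proves that theorem in
a few lines, from the sign of one inner product. Under the same three
assumptions, the proof gives the smaller constant $1+\beta^2/\eta^2$, which is
best possible. The best constant under only the first two assumptions is also
determined. It is at most $2+\beta^2/\eta^2$ exactly when $\beta^2/\eta^2$ does
not exceed a threshold of approximately $6.67$.
\end{abstract}

\section{Introduction}\label{sec:intro}

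\subsection{Fully implicit Runge--Kutta}

Discretizing a nonlinear partial differential equation (PDE) in space leads to
a system $M\bu'=\mathcal{N}(\bu,t)$ in $\mathbb{R}^N$. A fully implicit
Runge--Kutta (IRK) method with coefficient matrix $A_0$ advances this system by
solving for all of its stages together. Southworth, Krzysik, and Pazner
\cite{irk2} use the real Schur form of $A_0^{-1}$ to build block triangular
approximations of the Jacobian of the stage equations. Their theory concerns
the diagonal blocks
\begin{equation}\label{eq:block}
\begin{bmatrix}
\eta I-\cL_1 & \phi I\\ -\frac{\beta^2}{\phi}I & \eta I-\cL_2
\end{bmatrix}.
\end{equation}
Here $\eta\pm\mathrm{i}\beta$ are eigenvalues of $A_0^{-1}$, $\phi\neq0$, and
$\cL_1,\cL_2\in\mathbb{R}^{N\times N}$ are stage linearizations of
$\delta t\,M^{-1}\mathcal{N}$, or weighted averages of them.

Eliminating the first unknown in \eqref{eq:block} leaves a Schur complement,
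which is preconditioned on the right by one shifted solve with $\cL_2$. The
resulting operator is
\begin{equation}\label{eq:P}
\cP:=\Big[\eta I-\cL_2+\beta^2(\eta I-\cL_1)^{-1}\Big](\gamma_*I-\cL_2)^{-1},
\qquad \gamma_*:=\frac{\eta^2+\beta^2}{\eta}.
\end{equation}
The main theorem of \cite{irk2}, Theorem 2 there, states that under
Assumptions \ref{ass:eig}--\ref{ass:pair} below its two-norm condition number
satisfies
\begin{equation}\label{eq:old}
\kappa(\cP)\leq 2+\frac{\beta^2}{\eta^2}.
\end{equation}
The right-hand side depends on the Runge--Kutta scheme alone, so the estimate
is uniform in the mesh and the time step.

\subsection{Outline}

Section \ref{sec:background} reviews the existing argument and lists the
assumptions. Section \ref{sec:main} contains the new proof of \eqref{eq:old},
with $2$ replaced by $1$. It uses no result from the literature. The remaining
material is supplementary: Section \ref{sec:equal} recovers the known bound for
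$\cL_1=\cL_2$ from the same computation, and Section \ref{sec:free} gives the
best constant when Assumption \ref{ass:pair} is dropped.

\section{Background}\label{sec:background}

\subsection{Previous work}

Basting and B\"ansch \cite{bb} obtained uniform condition-number bounds for
Schur complements of this kind in discontinuous Galerkin time stepping, with a
single symmetric definite spatial operator. Southworth, Krzysik, Pazner, and
De Sterck \cite[App.~A]{irk1} treated a single operator with field of values in
the closed left half plane. Their result gives $\|\cP\|\leq1$ and the tight
bound $\kappa(\cP)\leq1+\beta^2/(2\eta^2)$ when $\cL_1=\cL_2$; see also
\cite[Th.~1 and Cor.~1]{irk2}.

For $\cL_1\neq\cL_2$, the only earlier argument that I know of is
\cite[App.~A]{irk2}. It estimates $\|\cP\|$ by the triangle inequality and
resolvent bounds. It then treats $\|\cP^{-1}\|$ separately, by expanding a
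quotient of squared norms, completing a square in the denominator, and
comparing four pairs of terms.

The proof below keeps several ingredients of that argument: the substitution
$\bv=(\gamma_*I-\cL_2)(\eta I-\cL_1)\bw$, the three signed terms in
\eqref{eq:sign}, and the idea of comparing nonnegative sums term by term. The
value of the bound on $\|\cP^{-1}\|$ is also unchanged. The new step is to
write $\bv$ and $\cP\bv$ in terms of the same two vectors, so that they differ
in one scalar coefficient. Both norms can then be read off at once, without the
resolvent bounds or the estimate of the denominator.

\begin{remark}[The last step of the earlier argument]
In the arXiv version of \cite{irk2}, the norm estimate that is derived is
$\|\cP\|\leq1+\beta^2/(\eta^2+\beta^2)$, whereas the final display uses
$1+\eta^2/(\eta^2+\beta^2)$. The derived estimates multiply to
$\kappa(\cP)\leq1+2\beta^2/\eta^2$, which implies \eqref{eq:old} only for
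$\beta^2\leq\eta^2$. Theorem \ref{th:main} confirms \eqref{eq:old} for every
$\beta$.
\end{remark}

\subsection{Stability assumptions}

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product
and norm, and $\kappa(B)=\|B\|\|B^{-1}\|$. The hypotheses of
\cite[Th.~2]{irk2} are as follows.

\begin{assumption}\label{ass:eig}
The real numbers $\eta,\beta$ satisfy $\eta>0$.
\end{assumption}

\begin{assumption}\label{ass:fov}
The fields of values of $\cL_1$ and $\cL_2$ lie in the closed left half plane.
Equivalently, $\ip{\cL_i\bw}{\bw}\leq0$ for all $\bw\in\mathbb{R}^N$ and
$i=1,2$.
\end{assumption}

\begin{assumption}\label{ass:pair}
$\ip{\cL_1\bw}{\cL_2\bw}\geq0$ for all $\bw\in\mathbb{R}^N$.
\end{assumption}

Assumption \ref{ass:eig} gives $\gamma_*\geq\eta>0$. By Assumption
\ref{ass:fov}, neither $\cL_i$ has a positive real eigenvalue, so both inverses
in \eqref{eq:P} exist. The matrices are real, as in \cite{irk2}; for complex
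matrices, replace every inner product by its real part.

\section{Linear preconditioning theory}\label{sec:theory}

\subsection{$\cL_1\neq\cL_2$}\label{sec:main}

The following theorem allows the two operators to differ, and contains
\eqref{eq:old}.

\begin{theorem}[Conditioning of the preconditioned Schur complement]
\label{th:main}
Under Assumptions \ref{ass:eig}--\ref{ass:pair}, every $\bv\in\mathbb{R}^N$
satisfies
\begin{equation}\label{eq:two-sided}
\|\cP\bv\|\leq\|\bv\|\leq\frac{\gamma_*}{\eta}\,\|\cP\bv\|.
\end{equation}
Hence $\cP$ is invertible, and
\begin{equation}\label{eq:new}
\kappa(\cP)\leq\frac{\gamma_*}{\eta}=1+\frac{\beta^2}{\eta^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bu:=(\gamma_*I-\cL_2)^{-1}\bv$ and $\bw:=(\eta I-\cL_1)^{-1}\bu$, and put
\[
\bz:=-\cL_1\bw,\qquad \bp:=\gamma_*\eta\,\bw-\cL_2\bu .
\]
Since $\bu=\eta\bw+\bz$ and $\gamma_*\eta=\eta^2+\beta^2$,
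\begin{equation}\label{eq:split}
\bv=\gamma_*\bu-\cL_2\bu=\bp+\gamma_*\bz,
\qquad
\cP\bv=\eta\bu-\cL_2\bu+\beta^2\bw=\bp+\eta\bz .
\end{equation}
By Assumptions \ref{ass:fov} and \ref{ass:pair},
\begin{equation}\label{eq:sign}
\ip{\bp}{\bz}
=-\gamma_*\eta\ip{\bw}{\cL_1\bw}+\eta\ip{\cL_2\bw}{\cL_1\bw}-\ip{\cL_2\bz}{\bz}
\geq0 .
\end{equation}
The three terms of
$\|\bp+t\bz\|^2=\|\bp\|^2+2t\ip{\bp}{\bz}+t^2\|\bz\|^2$ are therefore
nonnegative for $t>0$. Raising $t$ from $\eta$ to $\gamma_*$ multiplies each of
them by a factor between $1$ and $(\gamma_*/\eta)^2$. By \eqref{eq:split}, this
proves \eqref{eq:two-sided}.
\end{proof}

\begin{remark}[Tightness]
The constant in \eqref{eq:new} cannot be lowered for any $\eta>0$ and $\beta$.
For $t>0$, the pair $\cL_1=\operatorname{diag}(0,-t)$, $\cL_2=0$ satisfies
Assumptions \ref{ass:fov} and \ref{ass:pair}. It gives
$\cP=\gamma_*^{-1}\operatorname{diag}\big(\gamma_*,\,\eta+\beta^2/(\eta+t)\big)$,
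whose condition number tends to $\gamma_*/\eta$ as $t\to\infty$.
\end{remark}

\subsection{$\cL_1=\cL_2$ and intermediate cases}\label{sec:equal}

A lower bound on the middle term of \eqref{eq:sign} improves the constant. For
equal operators, this reproduces the upper bound of \cite[Cor.~1]{irk2}.

\begin{corollary}[Aligned operators]\label{cor:aligned}
Let Assumptions \ref{ass:eig} and \ref{ass:fov} hold, and let $\mu\geq0$ be
such that $\ip{\cL_1\bw}{\cL_2\bw}\geq\mu\|\cL_1\bw\|^2$ for all $\bw$. Then
\[
\kappa(\cP)\leq1+\frac{\beta^2}{(1+\mu)\eta^2}.
\]
In particular, $\kappa(\cP)\leq1+\beta^2/(2\eta^2)$ if $\cL_1=\cL_2$.
\end{corollary}

\begin{proof}
Now \eqref{eq:sign} gives $\ip{\bp}{\bz}\geq\mu\eta\|\bz\|^2$, so
$\bp':=\bp-\mu\eta\bz$ satisfies $\ip{\bp'}{\bz}\geq0$. By \eqref{eq:split},
$\bv=\bp'+(\gamma_*+\mu\eta)\bz$ and $\cP\bv=\bp'+(\eta+\mu\eta)\bz$. The same
comparison of three terms yields
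$\kappa(\cP)\leq(\gamma_*+\mu\eta)/(\eta+\mu\eta)$, which is the stated bound.
If $\cL_1=\cL_2$, take $\mu=1$.
\end{proof}

\subsection{Without Assumption \ref{ass:pair}}\label{sec:free}

The authors of \cite[Sec.~4.2]{irk2} expected \eqref{eq:old} to remain true
without Assumption \ref{ass:pair}, especially for operators that come from
successive stages of one PDE. For general matrices, the answer depends on
$\rho:=\beta^2/\eta^2$.

\begin{theorem}[Tight bound for unrelated operators]\label{th:free}
Under Assumptions \ref{ass:eig} and \ref{ass:fov}, $\cP$ is invertible and
\begin{equation}\label{eq:free}
\kappa(\cP)\leq(1+\rho)\sqrt{\frac{4+4\rho}{4+3\rho}} .
\end{equation}
For each $\eta>0$ and $\beta$, the right-hand side is the supremum of
$\kappa(\cP)$ over pairs of $3\times3$ matrices that satisfy Assumption
\ref{ass:fov}.
\end{theorem}

\begin{proof}
The argument is given in Appendix \ref{appendix}.
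\end{proof}

Dropping Assumption \ref{ass:pair} thus raises the worst-case condition number
by a factor of less than $2/\sqrt3\approx1.155$.

\begin{corollary}[Range of the original bound]\label{cor:range}
Fix $\eta>0$ and $\beta$. Inequality \eqref{eq:old} holds for all pairs that
satisfy Assumption \ref{ass:fov}, in all dimensions, if and only if
$\rho\leq\rho_0$. Here $\rho_0\in(6.66,6.67)$ is the positive root of
$q(\rho):=\rho^3-4\rho^2-16\rho-12$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:free}, the condition is
$4(1+\rho)^3\leq(2+\rho)^2(4+3\rho)$, that is, $q(\rho)\leq0$. Descartes' rule
of signs shows that $q$ has exactly one positive root, and
$q(6.66)<0<q(6.67)$.
\end{proof}

The values in \cite[Table~1]{irk2} show that $\rho<4.9$ for the Gauss, Radau
IIA, and Lobatto IIIC methods with two to five stages. For these methods,
\eqref{eq:old} therefore holds without Assumption \ref{ass:pair}. Table
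\ref{tab:cond} compares the bounds for five stages.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\rho$ & Bound \eqref{eq:old} & Theorem \ref{th:main} & Theorem \ref{th:free}\\
\midrule
Gauss        & 2.4 & 4.4 & 3.4 & 3.7\\
Radau IIA    & 3.2 & 5.2 & 4.2 & 4.7\\
Lobatto IIIC & 4.9 & 6.9 & 5.9 & 6.6\\
\bottomrule
\end{tabular}
\caption{Condition-number bounds, rounded to one decimal, for the eigenvalue
pair with the largest $\rho$ in each five-stage method. The values of $\rho$
are computed from \cite[Table~1]{irk2}. The last column does not use Assumption
\ref{ass:pair}.}
\label{tab:cond}
\end{table}

\section{Conclusions}

With the shift $\gamma_*$, the preconditioned Schur complement maps
$\bp+\gamma_*\bz$ to $\bp+\eta\bz$, and the hypotheses of \cite[Th.~2]{irk2}
make $\ip{\bp}{\bz}$ nonnegative. These two facts prove that theorem with the
best constant, $1+\beta^2/\eta^2$. Without the hypothesis relating $\cL_1$ to
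$\cL_2$, the best constant is the one in \eqref{eq:free}. The examples that
establish tightness are artificial, and operators from successive stages of a
given PDE may admit smaller constants.

\appendix
\section{Proof of Theorem \ref{th:free}}\label{appendix}

The inequalities \eqref{eq:firm} below express a standard fact: the resolvent
of a monotone operator, and the identity minus that resolvent, are firmly
nonexpansive \cite{bc}. Huang, Ryu, and Yin \cite[Th.~1]{hry} describe
compositions of two such maps by a cardioid in the plane, from which the
estimate of $\|\cP\|$ could also be derived. The argument here is direct.

\begin{proof}
Put $\theta:=1-\eta/\gamma_*=\rho/(1+\rho)\in[0,1)$ and $c:=4-\theta$. The
right-hand side of \eqref{eq:free} equals $2/\big((1-\theta)\sqrt c\big)$.

First consider the upper bound. Define $\bu,\bw,\bz$ from $\bv$ as in the proof
of Theorem \ref{th:main}, and set $\by:=\gamma_*\bu$ and $\bx:=\gamma_*\bz$.
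The identities \eqref{eq:split} do not use Assumption \ref{ass:pair}, and give
$\cP\bv=\bv-\theta\bx$. By Assumption \ref{ass:fov},
\begin{equation}\label{eq:firm}
\ip{\bv-\by}{\by}=-\gamma_*\ip{\cL_2\bu}{\bu}\geq0,
\qquad
\ip{\by-\bx}{\bx}=-\gamma_*^2\eta\ip{\bw}{\cL_1\bw}\geq0 .
\end{equation}
The Cauchy--Schwarz inequality then gives $\|\bx\|\leq\|\by\|\leq\|\bv\|$, so
$\|\cP\bv\|\geq(1-\theta)\|\bv\|$. Thus $\cP$ is invertible and
$\|\cP^{-1}\|\leq1/(1-\theta)$. Next,
\[
4\|\bv\|^2-c\|\bv-\theta\bx\|^2
=\theta\Big(\|\bv-2\by+c\bx\|^2+4\ip{\bv-\by}{\by}+4c\ip{\by-\bx}{\bx}\Big),
\]
because both sides expand to
$\theta\big(\|\bv\|^2+2c\ip{\bv}{\bx}-c\theta\|\bx\|^2\big)$. The right-hand
side is nonnegative by \eqref{eq:firm}. Hence $\|\cP\|\leq2/\sqrt c$, and
\eqref{eq:free} follows.

Now consider tightness. In operator form, $\cP\bv=\bv-\theta\bx$ reads
\begin{equation}\label{eq:product}
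\cP=I-\theta\Big[-\cL_1(\eta I-\cL_1)^{-1}\Big]
\Big[\gamma_*(\gamma_*I-\cL_2)^{-1}\Big].
\end{equation}
Let $\sigma:=\sqrt{3-\theta}$, and define in $\mathbb{R}^3$
\[
\bx_0:=(1,0,0),\quad \by_0:=(1,\sigma,0),\quad
\bv_0:=(\theta-2,2\sigma,0),\quad \be:=(0,0,1).
\]
Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto
$\operatorname{span}\{\bx_0,\be\}$ and $\operatorname{span}\{\by_0,\be\}$. For
$t>0$, the matrices $\cL_1=-t\Pi_1$ and $\cL_2=-t(I-\Pi_2)$ satisfy Assumption
\ref{ass:fov}. The two brackets in \eqref{eq:product} are then
$\frac{t}{\eta+t}\Pi_1$ and $\Pi_2+\frac{\gamma_*}{\gamma_*+t}(I-\Pi_2)$. As
$t\to\infty$, $\cP$ tends to $T:=I-\theta\Pi_1\Pi_2$. This matrix is invertible
since $\theta<1$, so $\kappa(\cP)\to\kappa(T)$.

The vector $\bv_0-\by_0=(-\sigma^2,\sigma,0)$ is orthogonal to $\by_0$ and
$\be$, so $\Pi_2\bv_0=\by_0$. Also $\Pi_1\by_0=\bx_0$. Therefore
$T\bv_0=(-2,2\sigma,0)$, and
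\[
\|T\bv_0\|^2=4c,\qquad \|\bv_0\|^2=c^2,\qquad T\be=(1-\theta)\be .
\]
It follows that $\|T\|\geq2/\sqrt c$ and $\|T^{-1}\|\geq1/(1-\theta)$, so the
supremum equals the right-hand side of \eqref{eq:free}.
\end{proof}

\end{document}
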